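# The Bandwidth of the SNP Density Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The SNP density estimator fits a squared Hermite series of degree $K$, a location, and a scale by maximum likelihood. We ask what $K$ means once the scale is fitted. Let $b_K$ be the root mean square of the largest $1/(K+1)$ fraction of the absolute deviations from the sample mean, divided by $K+1$. For iid data, $K\to\infty$, and a vanishing density floor, the estimator is Hellinger consistent if and only if $b_K\to0$ and $nb_K\to\infty$. Sufficiency holds for every density. Necessity is shown for every density except those having both infinite variance and a compactly supported characteristic function. Cauchy data require $n\ll K\ll n^2$, and no deterministic truncation rule suits all densities. BIC is strongly consistent exactly when $E|X|(\log^+|X|)^{1/2}<\infty$. For densities with unbounded support, AIC is strongly consistent exactly when the mean is finite. With a floor of at most $1/n$, a hold-out likelihood rule attains the minimax Hellinger rate, up to logarithms, over classes defined by a Sobolev square root and one finite moment.

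Keywords: Seminonparametric, SNP, BIC, cross-validation, heavy tails, Hellinger distance.

JEL Classification: C14.

## 1 Introduction and Summary

We study the seminonparametric (SNP) density estimator of Gallant and Nychka (1987) with its location and scale fitted along with its coefficients. Coppejans and Gallant (2002) compute this version when they compare BIC with cross-validation. For their theory they appeal to invariance and pass to a simplified estimator whose location and scale are fixed. They then let the truncation point $K$ range up to order $n^{1/2}$.

The two estimators need not behave alike. A Hermite series of degree $K$ and scale $\sigma$ covers an interval of length about $\sigma\sqrt K$ and resolves detail of size about $\sigma/\sqrt K$. Observations outside that interval are costly in likelihood, so the extreme observations push the fitted scale up. The resolution at the center of the density is therefore limited by its tails. Our question is which truncation points work when this effect is taken into account.

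The answer depends on one statistic, $b_K$, which plays the part of a kernel bandwidth. Suppose that $K\to\infty$ and that the floor added to the SNP density tends to zero. Theorem 1 shows that $b_K\to0$ and $nb_K\to\infty$ are together sufficient for consistency at every density. They are also necessary, except possibly for band-limited densities with infinite variance. The theorem allows any data-dependent $K$, including $K>n$.

Theorem 2 applies this result to BIC, the customary rule in SNP work. If $E|X|(\log^+|X|)^{1/2}$ is finite, the BIC estimate is strongly consistent. If not, its squared Hellinger error has limit superior 2, the largest possible value. No smoothness is assumed. When the support is unbounded, AIC obeys the same law with $E|X|$ as the moment.

Theorem 3 is a finite sample bound under a smoothness condition and a moment condition, both of arbitrary positive order, with a floor of at most $1/n$. Theorem 4 deduces that a hold-out likelihood rule adapts to both orders at the minimax rate, up to logarithms. That rule searches over multiples of the sample range, and must be allowed to exceed $n$.

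Earlier SNP results give sufficient conditions. Gallant and Nychka (1987) obtain consistency by confining both the truth and the estimate to a compact class. Fenton and Gallant (1996) obtain $L_1$ rates, Kim (2006) uniform rates, and Coppejans and Gallant (2002) Hellinger rates, each under smoothness and tail restrictions. The last of these rests on Wong and Shen (1995). That theory, like its extension by Kaji (2026), requires control of the ratio of the true density to an approximant. We know of no earlier necessary and sufficient condition for the SNP estimator.

The form of Theorem 1 follows Devroye's (1983) equivalence theorem for kernel estimates. That tails can drive a likelihood-based bandwidth was shown for kernel cross-validation by Schuster and Gregory (1981) and Hall (1987). Agarwal, Chen, and Sarma (2015) study a related estimator with a fixed band limit. Maximum likelihood over a convex model is known to need no ratio condition (Baraud and Birgé, 2018), but squares of polynomials do not form a convex set. Our main device, Lemma 4, uses a Cauchy perturbation to recover enough convexity.

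Section 2 defines the estimator and gives examples. Section 3 contains the deterministic inequalities. Section 4 characterizes consistency, Section 5 derives a rate, and Section 6 treats cross-validation. Section 7 gives extensions and Section 8 concludes.

## 2 The Estimator and Some Test Cases

Let $X_1,\dots,X_n$, $n\ge2$, be a random sample from a law $P$ with density $f_o$. Write $P_n$ for the empirical measure, $\bar X$ for the sample mean, $S^2=P_n(x-\bar X)^2$, and $R$ for the sample range. The $L_2$ norm is $\|\cdot\|$, the unitary Fourier transform is $\mathcal F$, and $H(f,f_o)=\|\sqrt f-\sqrt{f_o}\|$.

Let $\phi$ be the standard normal density and let $\psi_i=He_i\,(\phi/i!)^{1/2}$ be the orthonormal Hermite functions. Throughout,
$$N=K+1,\qquad \sigma=h\sqrt N,\qquad u=(x-\mu)/\sigma .$$
Let $V_K(\mu,h)$ be the real span of $\psi_0(u),\dots,\psi_K(u)$, regarded as functions of $x$. We call $h$ the *bandwidth*. An SNP density is
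$$f=(1-\epsilon)g^2+\epsilon\,\sigma^{-1}\phi(u),\qquad g\in V_K(\mu,h),\quad\|g\|=1,$$
where the floor $\epsilon=\epsilon_n\in[0,1/2]$ is given. The estimator $\hat f_K$ is any global maximizer of $P_n\log f$ over $(g,\mu,h)$, with location $\hat\mu$ and bandwidth $\hat h_K$.

Put $L_K=P_n\log\hat f_K$, and let $\ell_K$ be the corresponding maximum when $\epsilon=0$. Since $f\ge(1-\epsilon)g^2$,
$$\ell_K\le L_K+2\epsilon. \tag{1}$$

Let $m=\lceil n/N\rceil$ and let $\Lambda_K$ be the root mean square of the $m$ largest values of $|X_i-\bar X|$. Define
$$b_K=\Lambda_K/N .$$
When $N\ge n$, this is within a factor of two of the bin width of a histogram with $N$ bins over the sample range.

Table 1 shows what the conditions $b_K\to0$ and $nb_K\to\infty$ mean in some test cases. It is proved in Corollary 1.

| True density | Consistent if and only if |
|---|---|
| bounded support | $K\ll n$ |
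| finite mixture of normals | $K\ll n\sqrt{\log n}$ |
| tail index $\nu>2$ | $K\ll n^{1+1/\nu}$ |
| tail index $\nu=2$ | $\log n\ll K\ll n^{3/2}$ |
| tail index $1<\nu<2$ | $n^{2/\nu-1}\ll K\ll n^{1+1/\nu}$ |
| tail index $\nu\le1$ | $n^{1/\nu}\ll K\ll n^{1+1/\nu}$ |

**Table 1. Consistency in probability for deterministic $K\to\infty$ and $\epsilon\to0$.** Tail index $\nu$ means $P(|X|>x)\asymp x^{-\nu}$. When $\nu\le2$, necessity of the lower limit assumes that the characteristic function is not compactly supported, as is true of Student's $t$.

The Cauchy density needs $K\gg n$ and the uniform density needs $K\ll n$. Thus no deterministic rule is consistent for both.

## 3 Hermite Expansions

In this section $c$ and $C$ are positive absolute constants. Let $\mathcal M_K(\mu,h)$ be the convex hull of the squares of unit elements of $V_K(\mu,h)$. It contains the SNP densities with these parameters.

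**LEMMA 1** Let $g\in V_K(\mu,h)$ have norm one and let $f\in\mathcal M_K(\mu,h)$.

(a) $\|g^{(j)}\|^2\le h^{-2j}\prod_{i<j}(1+i/N)$. Also $\|(\sqrt f)'\|\le1/h$ and $f\le1/h$.

(b) $f\le\sigma^{-1}2^Ke^{-u^2/6}$. In particular, $f\le\sigma^{-1}e^{-u^2/12}$ when $u^2\ge9N$.

**Proof** The relation $2\psi_i'=\sqrt i\,\psi_{i-1}-\sqrt{i+1}\,\psi_{i+1}$ shows that differentiation raises the degree by one and multiplies the norm by at most $\sqrt N/\sigma$. Iterating gives the first bound. If $f=\sum\pi_jg_j^2$, then $|(\sqrt f)'|^2\le\sum\pi_jg_j'^2$. Also $\sup g^2\le\|g\|\|g'\|$. For (b), Cauchy–Schwarz and Mehler's formula give
$$\sigma g^2\le\sum_{i\le K}\psi_i^2(u)\le2^K\sum_{i\ge0}2^{-i}\psi_i^2(u)=2^K(3\pi/2)^{-1/2}e^{-u^2/6}.\qquad\square$$

Part (b) shows that $P_n\log f\to-\infty$ as $(\mu,\log\sigma)$ leaves compact sets, so $\hat f_K$ exists.

The next bound is Theorem 2.4 of Hu and Yu (2024) with different constants. We include a short proof.

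**LEMMA 2** Let $\Pi$ be the orthogonal projection on $V_K(\mu,h)$. For real $q\in L_2$,
$$\|q-\Pi q\|^2\le C\Big[\int_{|x-\mu|>Nh/2}q^2+\int_{|t|>1/(4h)}|\mathcal Fq|^2+e^{-cN}\|q\|^2\Big].$$

**Proof** Take $\mu=0$ and $\sigma=1$, and put $e_{a,t}(x)=\psi_0(x-a)e^{itx}$. We use three standard facts about these coherent states (Folland, 1989, Chapter 1).

- The map $q\mapsto\langle q,e_{a,t}\rangle$ is an isometry into $L_2(da\,dt/2\pi)$, and $q=\iint\langle q,e_{a,t}\rangle e_{a,t}\,da\,dt/2\pi$.
- The marginals of $|\langle q,e_{a,t}\rangle|^2/2\pi$ are $q^2$ and $|\mathcal Fq|^2$ convolved with centered normal densities of variances $1$ and $1/4$.
- The numbers $|\langle e_{a,t},\psi_i\rangle|^2$ are the Poisson probabilities with mean $a^2/4+t^2$.

Split the integral at the box $|a|\le\sqrt N$, $|t|\le\sqrt N/2$. By the first two facts, the part outside the box has squared norm bounded by the right side of the lemma. Inside the box the Poisson mean is at most $N/2$. The inner part is therefore within $CNe^{-cN}\|q\|$ of the range of $\Pi$. $\square$

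Associate with $V_K(\mu,h)$ the tail cost
$$\tau(x)=u^2\,1\{|x-\mu|>Nh/4\}.$$

**LEMMA 3** For each interval $I$ of length $h$, some unit $g\in V_K(\mu,h)$ satisfies $g^2\ge ch^{-1}e^{-\tau}$ on $I$.

**Proof** The choice $g^2=\sigma^{-1}\phi(u)=h^{-1}N^{-1/2}\phi(u)$ works wherever $|u|>\sqrt N/4$. It works everywhere if $N$ is below a fixed bound.

In the remaining case, $N$ is large and $I$ contains a point $y$ with $|y-\mu|\le Nh/4$. Fix a Schwartz function $\chi$ of norm one whose Fourier transform is even, nonnegative, and supported in $[-1/4,1/4]$. Then $\chi\ge c$ on $[-1,1]$. Put $q=h^{-1/2}\chi((x-y)/h)$.

By Lemma 2, $\|q-\Pi q\|\to0$ as $N\to\infty$, uniformly in $y$. By Lemma 1, $\|(q-\Pi q)'\|\le2/h$. Hence $\sup|q-\Pi q|^2=o(1/h)$, and $g=\Pi q/\|\Pi q\|$ works. $\square$

By *cells of length $h$* we mean the intervals $I_j=[jh,(j+1)h)$. For $q\ge0$ put $\|q\|_{[h]}=\sum_jh\sup_{I_j}q$. If $q$ is absolutely continuous on $I_j$, then
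$$h\sup_{I_j}q\le\int_{I_j}q+h\int_{I_j}|q'|. \tag{2}$$
By Lemma 1, an SNP density $f$ of any degree and bandwidth $h^*$ therefore satisfies
$$\|f\|_{[h]}\le1+2h/h^*. \tag{3}$$

**LEMMA 4** Let $g\in V_K(\mu,h)$ have norm one and let $0<\eta\le1$.

(a) For every $v\in\mathcal M_K(\mu,h)$,
$$P_n\log(g^2+\eta^2v)\le\max\{P_n\log G^2:G\in V_K(\mu,h),\ \|G\|=1\}+3\eta .$$

(b) If $q\ge0$ and $\|q\|_{[h]}\le B$, then
$$P_n\log(g^2+c\eta^2q/B)\le\ell_K+P_n\tau+3\eta, \tag{4}$$
$$P_n\log q\le\ell_K+P_n\tau+\log B+C. \tag{5}$$

**Proof** Write $v=\sum_{j\ge1}\pi_jg_j^2$. With independent standard normal $Z_0,Z_1,\dots$, put
$$G=g+\frac{\eta}{Z_0}\sum_{j\ge1}\sqrt{\pi_j}\,Z_jg_j\ \in V_K(\mu,h).$$
For each $x$, $G(x)$ is Cauchy with center $g(x)$ and scale $\eta\sqrt{v(x)}$. The Poisson integral formula gives
$$E\log G^2(x)=\log[g^2(x)+\eta^2v(x)].$$
Jensen's inequality, applied given $Z_0$, gives
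$$E\log\|G\|^2\le E\log(1+\eta^2/Z_0^2)\le(2\pi)^{-1/2}\int\log(1+\eta^2/z^2)\,dz=\sqrt{2\pi}\,\eta .$$
Now $P_n\log G^2-\log\|G\|^2$ never exceeds the maximum in (a). Taking expectations proves (a).

For (b), mix the squares supplied by Lemma 3 over the cells that contain observations, with weights proportional to $\sup_{I_j}q$. The mixture satisfies $v\ge ce^{-\tau}q/B$ at every observation. Then (a) gives (4), and (4) with $\eta=1$ gives (5). $\square$

We record some properties of $b_K$. The following are immediate from the definition:
$$\frac SN\le b_K\le\frac S{\sqrt N},\qquad \frac R{2\sqrt m}\le\Lambda_K\le R,\qquad P_n(|x-\bar X|>\Lambda_K)\le\frac1N. \tag{6}$$
For $K\le K'$ we have $\Lambda_K^2\le\Lambda_{K'}^2\le(m/m')\Lambda_K^2$ and $m/m'\le2N'/N$. Therefore
$$(N/N')\,b_K\le b_{K'}\le\sqrt2\,b_K. \tag{7}$$
Finally, for $A\ge4$, the tail cost of $V_K(\bar X,Ab_K)$ satisfies
$$P_n\tau\le2/A^2. \tag{8}$$
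Indeed, only deviations exceeding $\Lambda_K$ contribute. There are none if $m=1$. Otherwise $m\le2n/N$, and they contribute at most $m\Lambda_K^2/(n\sigma^2)=mN/(nA^2)$.

**LEMMA 5** For every $K$ and every sample with $S>0$, $\hat h_K\ge cb_K$.

**Proof** Let $u$ and $\hat\sigma$ refer to the fitted parameters, and put $T=u^2\,1\{u^2>9N\}$. By Lemma 1(b),
$$q:=\hat f_Ke^{T/24}\le\hat f_K+\hat\sigma^{-1}e^{-u^2/24}.$$
By (2) and (3), $\|q\|_{[12\hat h_K]}\le C$. The tail cost of $V_K(\hat\mu,12\hat h_K)$ is $T/144$. So (5) and (1) give
$$L_K+P_nT/24\le L_K+P_nT/144+C,$$
and hence $P_nT\le C$.

The mean of the $m$ largest values of $(X_i-\hat\mu)^2$ is thus at most
$$9N\hat\sigma^2+(n/m)\hat\sigma^2P_nT\le CN^2\hat h_K^2 .$$
This also bounds $(\bar X-\hat\mu)^2$. Hence $\Lambda_K\le CN\hat h_K$. $\square$

## 4 Consistency

In this section constants may depend on $f_o$ and on the sample path. Let $k$ be the Fejér density whose Fourier transform is supported in $[-1,1]$, and put $k_W(x)=Wk(Wx)$. We work on an event of probability one on which the following hold.

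**(E1)** The Glivenko–Cantelli theorem holds, and $S^2\to\operatorname{Var}X\in(0,\infty]$.

**(E2)** For each integer $B\ge1$, the cells of length $B/n$ satisfy
$$\limsup_n\sum_j|P_n(I_j)-P(I_j)|\le\delta_B:=2B^{-1/4}+2P(|X|>\sqrt B).$$

**(E3)** For each rational $\gamma>0$, $\liminf_n\int|(P_n-P)*k_{\gamma n}|>0$.

Changing one observation changes the statistics in (E2) and (E3) by at most $2/n$. By the bounded differences inequality and Borel–Cantelli, it is enough to check their expectations.

For (E2), apply Cauchy–Schwarz to the cells that meet $[-\sqrt B,\sqrt B]$, and bound the others by twice their mass.

For (E3), Devroye (1983) shows that if a kernel estimate whose kernel is a density converges to $f_o$ in $L_1$ in probability, then its bandwidths satisfy $nh_n\to\infty$. Suppose the expectation in (E3) tended to zero along a subsequence. Since $P*k_{\gamma n}\to f_o$ in $L_1$, the bandwidths $1/(\gamma n)$ on that subsequence and $n^{-1/2}$ elsewhere would contradict his theorem.

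From (E1) and (6) we have
$$K\to\infty\quad\Longrightarrow\quad P(|X-\bar X|>\Lambda_K)\to0, \tag{9}$$
where $X\sim P$ is independent of the sample. In particular, $\Lambda_K\to\infty$ if the support is unbounded and $K\to\infty$. All limits below may be taken along any subsequence.

**LEMMA 6** Let $r_n$ and $e_n$ be absolutely continuous, with $r_n$ possibly vector valued.

(a) If $\|r_n'\|=o(n)$ and $F$ is bounded and Lipschitz, then $(P_n-P)F(r_n)\to0$.

(b) If $\|e_n\|\to0$ and $\|e_n'\|=O(n)$, then $P_n(|e_n|>\delta)\to0$ for every $\delta>0$.

**Proof** Use cells of length $B/n$. In (a), call a cell bad if $r_n$ oscillates on it by more than $\delta$. The bad cells have total length at most $(B/n)^2\|r_n'\|^2/\delta^2\to0$.

In (b), call a cell bad if $|e_n|$ exceeds $\delta$ on it. By (2), the total length is at most $[\|e_n\|^2+2(B/n)\|e_n\|\|e_n'\|]/\delta^2\to0$.

In both cases the $P$-mass of the bad cells tends to zero, so their $P_n$-mass has limit superior at most $\delta_B$. Letting $B\to\infty$ proves (b). In (a), $F(r_n)$ is within $C\delta$ of a constant on each good cell. By (E2), $\limsup|(P_n-P)F(r_n)|\le C(\delta+\delta_B)$. $\square$

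**PROPOSITION 1** Suppose $K=K_n$ satisfies $b_K\to0$ and $nb_K\to\infty$. Let $f_n$ be SNP densities, of any degrees, with bandwidths at least $cb_K$. Then
$$\limsup H^2(f_n,f_o)\le3\limsup\,(\ell_K-P_n\log f_n).$$

**Proof** By (6), $K\to\infty$. Put $s_o=\sqrt{f_o}$ and $r_n=\sqrt{f_n}$. Fix $A\ge4$ and $\eta\in(0,1]$, and let $g_n$ be the normalized projection of $s_o$ on $V_K(\bar X,Ab_K)$. Lemma 2 and (9) give $\|g_n-s_o\|\to0$. By (3), (4), and (8), there is a fixed $\zeta>0$ such that
$$P_n\log(\zeta+g_n^2/r_n^2)\le\ell_K-P_n\log f_n+2/A^2+3\eta. \tag{10}$$

For $\delta>0$, the function
$$F_\delta(r,g)=\log\big(\zeta+\min\{4,\ g^2/(r^2+\delta)\}\big)$$
is bounded and Lipschitz, and $F_\delta(r_n,g_n)$ is at most the integrand in (10). Both $\|r_n'\|$ and $\|g_n'\|$ are $O(1/b_K)=o(n)$. Lemma 6(a) gives
$$P_nF_\delta(r_n,g_n)=PF_\delta(r_n,g_n)+o(1)=PF_\delta(r_n,s_o)+o(1).$$
For each $s>0$, $F_\delta(r,s)\to F_0(r,s)$ uniformly in $r\ge0$ as $\delta\to0$. By bounded convergence, $PF_\delta(r_n,s_o)\to PF_0(r_n,s_o)$ uniformly in $n$.

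For $y\ge0$,
$$\log\min\{4,y^{-2}\}\ge1-y^2+\tfrac13(1-y)^2 .$$
This follows from $-\log y\ge1-y$ when $y\ge1/2$, and from $\log4>4/3$ otherwise. Taking $y=r_n/s_o$ gives
$$PF_0(r_n,s_o)\ge\int_{s_o=0}r_n^2+\frac13\int_{s_o>0}(s_o-r_n)^2\ge\frac13H^2(f_n,f_o).$$
Insert these bounds in (10). Then let $A\to\infty$ and $\eta\to0$. $\square$

**THEOREM 1** Let $f_o$ be any density and let $\epsilon\to0$. With probability one, the following hold along every subsequence and for every choice of $K=K_n$, data-dependent or not.

(a) If $b_K\to0$ and $nb_K\to\infty$, then $H(\hat f_K,f_o)\to0$.

(b) If $H(\hat f_K,f_o)\to0$, then $nb_K\to\infty$.

(c) If $H(\hat f_K,f_o)\to0$ and $K\to\infty$, then $b_K\to0$, provided that $f_o$ has finite variance or its characteristic function is not compactly supported.

(d) If $b_K\to\infty$, then $H^2(\hat f_K,f_o)\to2$.

**Proof** Part (a) follows from Lemma 5, Proposition 1, and (1). In (d), Lemmas 1 and 5 give $\sup\hat f_K\le C/b_K\to0$, so $\int(\hat f_Kf_o)^{1/2}\to0$.

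*Part (c).* With finite variance, $b_K\to0$ by (6). Otherwise suppose $b_K\ge c$ along a subsequence, so that $\hat h_K\ge c$. Lemma 1(a) with $j=N$ shows that each unit $g$ in the fitted space satisfies
$$\int_{|t|>2/\hat h_K}|\mathcal Fg|^2\le4^{-N}2^N=2^{-N}.$$
The characteristic function of $g^2$ is the autocorrelation of $\mathcal Fg$. Its modulus is therefore at most $2^{1-N/2}$ for $|t|>4/\hat h_K$, and the same holds for $\hat f_K$. Since $\hat f_K\to f_o$ in $L_1$, the characteristic function of $f_o$ is compactly supported, contrary to assumption.

*Part (b).* Suppose that $nb_K\to\beta<\infty$ along a subsequence.

First let $\beta=0$. Put $h=4b_K$ and let $E$ be the union of the cells of length $h$ that contain observations. Its length is at most $nh\to0$, so $p:=\int_E\hat f_K\to0$. By (2) and Lemma 5,
$$\|\hat f_K1_E\|_{[h]}\le p+2(h/\hat h_K)\sqrt p\to0 .$$
Apply (5) in $V_K(\bar X,h)$ with $q=\hat f_K1_E$, and use (8). This gives $L_K-\ell_K\to-\infty$, contradicting (1).

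Now let $\beta>0$. By (6), $N\ge cn$, so $m\le m_0$ for some fixed $m_0$. Put $h=4\sqrt{m_0}\,b_K$. The tail cost of $V_K(\bar X,h)$ then vanishes at every observation. Choose a rational $\gamma>0$ with $8\gamma nh\le1$ for large $n$, and set
$$w_n=k_{\gamma n}*\operatorname{sign}[(P_n-P)*k_{\gamma n}].$$
Then $|w_n|\le1$, $|w_n'|\le Cn$, and $w_n$ has spectrum in $[-\gamma n,\gamma n]$. By (E3), $(P_n-P)w_n\ge\theta$ for some fixed $\theta\in(0,1)$ and all large $n$. Put $z_n=1+\theta w_n/3$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$P_n\log z_n^2-\log Pz_n^2\ge\theta^2/3. \tag{11}$$
We show that this gain in likelihood is available within the model.

Let $s_o=\sqrt{f_o}$, and let $s_n$ be $s_o$ with frequencies above $\sqrt n$ removed. Then $\|s_n-s_o\|\to0$, and $s_nz_n$ has spectrum in $[-1/(4h),1/(4h)]$ for large $n$. By Lemma 2 and (9), the projection $g_n$ of $s_oz_n$ on $V_K(\bar X,h)$ satisfies $\|g_n-s_oz_n\|\to0$. In particular, $\|g_n\|^2=Pz_n^2+o(1)$.

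Put $r_n=\hat f_K^{1/2}$. Lemma 6(b) applies to both $g_n-r_nz_n$ and $r_n-s_n$. Lemma 6(a) gives $\limsup P_n(|s_n|\le2\delta)\le P(s_o\le4\delta)$, which tends to zero with $\delta$. Together these show that $g_n/r_n-z_n\to0$ in $P_n$-measure.

For fixed $\eta$, (1), (3), and (4) provide a fixed $\zeta>0$ with
$$P_n\log\Big(\zeta+\frac{g_n^2}{\|g_n\|^2r_n^2}\Big)\le3\eta+o(1).$$
The integrand is bounded below by $\log\zeta$. The left side is therefore at least the left side of (11), less $o(1)$. Any $\eta<\theta^2/9$ gives a contradiction. $\square$

By passing to almost surely convergent subsequences, the same implications hold for convergence in probability.

**COROLLARY 1** Let $\epsilon\to0$. The statements in Table 1 hold. The rule $K=\lceil R\sqrt n\,\rceil$ is strongly consistent for every density.

**Proof** By (6),
$$b_K\asymp R/N\quad(N\ge n),\qquad R^2/(8nN)\le b_K^2\le S^2/N\quad(N<n). \tag{12}$$
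For $K=\lceil R\sqrt n\,\rceil$, (6) and (12) give $b_K\le n^{-1/2}$ and $nb_K\ge cn^{1/4}$. This proves the second claim.

For the table, orders are in probability. With bounded support, $b_K\asymp1/K$. With unbounded support, $nb_K\ge\Lambda_K\to\infty$ whenever $N<n$, so $nb_K\to\infty$ if and only if $K\ll nR$. The range has order $\sqrt{\log n}$ for normal mixtures and $n^{1/\nu}$ for tail index $\nu$. This gives the upper limits.

With finite variance, $b_K\to0$ automatically. For $\nu<2$ we have $nS^2=O_p(n^{2/\nu})$, so the two bounds on $b_K^2$ in (12) both have order $n^{2/\nu-1}/N$. This gives the lower limits for $\nu<2$.

For $\nu=2$ we have $S^2=O_p(\log n)$, so $K\gg\log n$ suffices. Suppose instead that $K=O(\log n)$. The $O_p(n/\log^2n)$ deviations exceeding $\log n$ are then among the $m$ largest. Chebyshev's inequality, applied to the observations below $n^{1/4}$ in absolute value, shows that their squares sum to at least $cn\log n$. Thus $b_K^2\ge c$. $\square$

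We turn to information criteria. Let $\hat K$ maximize $nL_K-a_nK$ over all $K\ge0$, where $a_n=\frac12\log n$ for BIC and $a_n=1$ for AIC.

**THEOREM 2** Let $\epsilon\to0$.

(a) For BIC and any density $f_o$, almost surely,
$$\limsup_nH^2(\hat f_{\hat K},f_o)=\begin{cases}0&\text{if }E|X|(\log^+|X|)^{1/2}<\infty,\\2&\text{otherwise.}\end{cases}$$

(b) For AIC and any density with unbounded support, the same holds with the condition $E|X|<\infty$.

**Proof** Let $K'=\lfloor K/2\rfloor$. By (7) and Lemma 5, $4b_{K'}\le8b_K\le C\hat h_K$. Apply (5) in $V_{K'}(\bar X,4b_{K'})$ with $q=\hat f_K$. Using (1), (3), and (8), we obtain $L_K\le L_{K'}+C$. Halving $K$ thus improves the criterion once $a_nK>Cn$. So $\hat K$ exists and
$$\hat K+1\le Cn/a_n. \tag{13}$$

Suppose the moment is infinite. Then $\sum_nP(|X|>Bn/\sqrt{a_n})=\infty$ for every $B$. By Borel–Cantelli, $\limsup a_nR^2/n^2=\infty$. From (6) and (13),
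$$b_{\hat K}^2\ge\frac{cR^2}{n(\hat K+1)}\ge\frac{ca_nR^2}{n^2}.$$
Theorem 1(d) applies along a subsequence.

Suppose the moment is finite. Then $\sum_iE\min\{1,a_iX^2/i^2\}<\infty$, so $\sum_ia_iX_i^2/i^2$ converges almost surely. Kronecker's lemma gives $a_nS^2/n\to0$. We may therefore choose $K^\circ$ with $S^2\ll K^\circ\ll n/a_n$. Put $K^*=\max(\hat K,K^\circ)$.

By (6), $b_{K^*}\to0$. By (13), $nb_{K^*}\ge ca_n\Lambda_{K^*}$. This diverges for BIC because $\Lambda_{K^*}\ge S$, and for AIC by (9). Lemma 5 and (7) give $\hat h_{\hat K}\ge cb_{K^*}$. Finally, the definition of $\hat K$ and (1) give
$$\ell_{K^*}-L_{\hat K}\le a_nK^\circ/n+2\epsilon\to0 .$$
Proposition 1, with $K=K^*$ and $f_n=\hat f_{\hat K}$, completes the proof. $\square$

## 5 A Rate on Hellinger Distance

For $s,\nu,M>0$, let $\mathcal P(s,\nu,M)$ consist of the densities $f_o=q_o^2$, with $q_o$ real, such that
$$\int|t|^{2s}|\mathcal Fq_o|^2\,dt\le M,\qquad\int|x|^\nu f_o\,dx\le M .$$
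For cells of length $h$ define
$$D(h)=\sum_j\min\{1,\ nP(I_j)\}\ \ge1 .$$
Up to a constant factor, this is the expected number of occupied cells. It can be far smaller than $K$, and it takes the place of the number of parameters in the following bound.

**THEOREM 3** Let $f_o\in\mathcal P(s,\nu,M)$, $\epsilon\le1/n$, and $\gamma>0$. Put $h_K=R/N$. With probability at least $1-C/n$, simultaneously for all $K$ with $(\log n)^2\le K\le n^\gamma$,
$$H^2(\hat f_K,f_o)\le C\Big[h_K^{2s}\log n+\frac{D(h_K)}n(\log n)^4\Big].$$
The constant $C$ depends only on $s,\nu,M,\gamma$.

**Proof** Put $l=\log n$. We may take $n$ large.

Splitting $q_o$ at frequency $W$ into a part bounded by $\sqrt W$ and a remainder gives $P(f_o(X)>4W)\le4MW^{-2s}$. Also $P(f_o(X)<\delta)\le2T\delta+MT^{-\nu}$ for every $T>0$. Hence there is a $\kappa$ such that, with probability at least $1-C/n$,
$$|X_i|\le n^\kappa,\qquad n^{-\kappa}\le f_o(X_i)\le n^\kappa\qquad\text{for all }i, \tag{14}$$
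and the interval spanned by the sample misses at most $Cl/n$ of the mass of $P$.

Any interval with mass at least $1/2$ has length at least $c$ and meets $[-C,C]$. So $R\ge c$ and $\max|X_i|\le CR$. By Lemma 5, after enlarging $\kappa$, we have $\hat h_K\ge n^{-\kappa}$ and $n^{-\kappa}\le h_K\le n^\kappa$. We work on this event.

*Step 1: the fitted likelihood is not small.* Let $h$ be the least power of two that is at least $4\max|X_i|/N$, so that $h\asymp h_K$. Let $g$ be the normalized projection of $q_o$ on $V_K(0,h)$. By Lemma 2,
$$d^2:=\|g-q_o\|^2\le C(h_K^{2s}+l/n).$$
The tail cost vanishes on the sample. Apply (4) with $q$ the indicator of $[-Nh/4,Nh/4]$ and $\eta=1/n$. With (1), this gives
$$P_n\log(g^2+n^{-C})\le L_K+5/n .$$

Put $Y=\min\{\lambda,\log(f_o/g^2)\}$, where $\lambda=C'l\ge2$ is large enough that (14) implies $\log[f_o/(g^2+n^{-C})]\le Y$ on the sample. With $y=|g/q_o|$,
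$$e^{Y/\lambda}=\min\{e,y^{-2/\lambda}\}\le1+(2/\lambda)(1-y)+8(1-y)^2 .$$
This is Taylor's formula for $y\ge1/2$, and follows from $e<3$ otherwise. Since $P(1-y)\le d^2/2$ and $P(1-y)^2\le d^2$, we obtain $Pe^{Y/\lambda}\le1+9d^2$. For fixed $(K,h)$, Markov's inequality gives
$$\sum_iY(X_i)\le\lambda(9nd^2+t)\quad\text{with probability at least }1-e^{-t}. \tag{15}$$
Only polynomially many pairs $(K,h)$ can occur. Taking $t=Cl$, we have for all $K$
$$\sum_i\log\frac{f_o}{\hat f_K}(X_i)\le\Delta:=Cl\,(nh_K^{2s}+l). \tag{16}$$

*Step 2: a large likelihood forces a small error.* Fix a power of two $h\in[n^{-\kappa}/2,n^\kappa]$. Consider all SNP densities $f$, of any degree and location, with bandwidth at least $h$. Lemma 1(a) gives $\|g^{(j)}\|^2\le j!\,h^{-2j}$. By Leibniz's rule,
$$\sup|f^{(j)}|\le\int|f^{(j+1)}|\le2^{j+1}\sqrt{(j+1)!}\;h^{-j-1}.$$
On a cell of length $h$, expand $f$ to degree $\lceil l\rceil$ in powers of the distance from the left endpoint divided by $h$. The coefficients are bounded by $C/h$, and the remainder is smaller than any fixed power of $1/n$.

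Call a cell heavy if its mass is at least $1/n$, and light otherwise. There are at most $D(h)\le n$ heavy cells, and the light cells have total mass at most $D(h)/n$. Put $\delta=n^{-\kappa-3}$. Rounding the Taylor coefficients produces a nonrandom family of at most $\exp[CD(h)l^2]$ nonnegative functions $U$ with the following property. For each $f$, some $U$ satisfies $f+\delta\le U\le f+3\delta$ on the heavy cells and equals $f_o$ on the light cells. For this $U$,
$$\int\sqrt{Uf_o}\le1-\tfrac12H^2(f,f_o)+[2+D(h)]/n .$$

For any fixed $U\ge0$, Markov's inequality applied to $\prod_i(U/f_o)^{1/2}(X_i)$ gives
$$\sum_i\log\frac U{f_o}(X_i)\le2n\Big(\int\sqrt{Uf_o}-1\Big)+2t\quad\text{with probability at least }1-e^{-t}. \tag{17}$$
With probability at least $1-n^{-2}$, at most $C[D(h)+l]$ observations lie in light cells. At each of them $\log[(f+\delta)/f_o]\le Cl$, by (14) and Lemma 1(a). A union bound over $U$ and the $O(l)$ values of $h$ gives, for all such $h$ and $f$,
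$$\sum_i\log\frac{f+\delta}{f_o}(X_i)\le-nH^2(f,f_o)+CD(h)l^2. \tag{18}$$

*Step 3: the fitted bandwidth is not too small.* Put $\rho=\max\{1,h_K/\hat h_K\}$ and $D=D(h_K)$. Let $h$ be the largest power of two not exceeding $h_K/\rho$. Each cell of length $h$ is covered by two cells of length $h_K$, and each of the latter meets at most $C\rho$ of the former. Hence $D(h)\le C\rho D$. Adding (16) and (18),
$$nH^2(\hat f_K,f_o)+\sum_i\log[1+\delta/\hat f_K(X_i)]\le\Delta+C\rho Dl^2 .$$
If $\rho\le6$, the theorem follows.

Otherwise, some observation lies at distance at least $R/2$ from $\hat\mu$. It has $u^2\ge\rho^2N/4\ge9N$. By Lemma 1(b), its term in the sum is at least $\rho^2N/48-Cl$. Therefore
$$nH^2(\hat f_K,f_o)\le\Delta+Cl+C\rho Dl^2-\rho^2N/48\le\Delta+Cl+CD^2l^4/N .$$
At most $N+2$ cells of length $h_K$ meet the interval spanned by the sample, and the others contribute at most $Cl$ to $D$. So $D\le CN$, which completes the proof. $\square$

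## 6 Cross-Validation

Theorem 3 suggests measuring $K$ in units of the sample range. Hold out a fixed proportion $\alpha\in(0,1)$ of the sample. From the remaining observations compute $\bar X$, $R$, and the estimates $\hat f_K$ for
$$K=\lceil2^jR\rceil,\qquad 0\le j\le\log_2n .$$
Let $\omega$ be the Cauchy density with location $\bar X$ and scale $R$. Let $\tilde f$ be the candidate $\hat f_K$ that maximizes the sum of $\log(\hat f_K+\omega/n)$ over the hold-out sample. The rule does not use $s$, $\nu$, or $M$.

**THEOREM 4** Let $\epsilon\le1/n$, let $s,\nu,M>0$, and put $r=2s/(2s+1+2s/\nu)$. For large $n$,
$$\sup_{f_o\in\mathcal P(s,\nu,M)}EH^2(\tilde f,f_o)\le C(\log n)^5n^{-r}.$$
If $M$ exceeds a constant depending on $s$ and $\nu$, every estimator has maximal risk at least $cn^{-r}$ over this class.

**Proof** Put $h=n^{-r/(2s)}$ and $l=\log n$. For every $T>0$, $D(h)\le2T/h+2+nMT^{-\nu}$. Optimizing over $T$ gives
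$$D(h)/n\le C(nh)^{-\nu/(\nu+1)}+2/n\le Cn^{-r},$$
and the same holds for any cell length comparable to $h$.

With probability at least $1-C/n$ we have $c\le R\le n^C$. Some candidate $K^*$ then has $h_{K^*}\asymp h$ and lies in the range covered by Theorem 3. So $H^2(\hat f_{K^*},f_o)\le Cl^4n^{-r}$ with probability at least $1-C/n$.

Condition on the training sample. With probability at least $1-C/n$, (14) holds for the hold-out observations, and then $\omega/n\ge n^{-C}$ at each of them. Apply (15) with $g=\hat f_{K^*}^{1/2}$ and with $|q_o|$ in place of $q_o$. Summing over the hold-out sample,
$$\sum\log\frac{f_o}{\hat f_{K^*}+\omega/n}\le Cl\,[nH^2(\hat f_{K^*},f_o)+l].$$
For $U=\hat f_K+\omega/n$ we have $\|\sqrt U-\hat f_K^{1/2}\|^2\le1/n$. Hence $\int\sqrt{Uf_o}\le1+1/n-H^2(\hat f_K,f_o)/4$. By (17), for all candidates,
$$\sum\log\frac{\hat f_K+\omega/n}{f_o}\le-cnH^2(\hat f_K,f_o)+Cl .$$
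The definition of $\tilde f$ now gives $H^2(\tilde f,f_o)\le Cl^5n^{-r}$ with probability at least $1-C/n$. Since $H^2\le2$, the upper bound follows.

The lower bound is a standard hypercube argument. Let $\chi$ be smooth, of norm one, and supported in $(0,1)$. Put $J=\lfloor nh^{2s}\rfloor$. For $\xi\in\{0,1\}^J$ define
$$q_\xi(x)=\Big(1-\frac{\sum\xi_j}{4n}\Big)^{1/2}\chi(x+1)+(4nh)^{-1/2}\sum_{j=0}^{J-1}\xi_j\,\chi(x/h-j).$$
Then $q_\xi^2$ is a density. The bumps contribute at most $(J/n)(Jh)^\nu\le1$ to the $\nu$th moment. They contribute at most $C(J/n)h^{-2s}\le C$ to the Sobolev integral, by disjointness of supports for integer $s$ and by interpolation otherwise.

Changing one $\xi_j$ changes the square root on the $j$th cell by squared norm $1/(4n)$. The two densities are within squared Hellinger distance $1/(2n)$, so their $n$-fold products have affinity at least $3/4$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cJ/n\ge c'n^{-r}$. $\square$

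Proposition 1 of Coppejans and Gallant (2002) gives the simplified estimator a squared Hellinger rate with exponent arbitrarily close to $k/(k+1)$ under $k$ derivatives. Their true density contains an additive normal floor. With that term removed, their smoothness condition places $f_o$ in $\mathcal P(k,2k,M)$, where $r=k/(k+1)$. Theorem 4 attains this exponent without their Assumption 1 and without knowledge of $k$. That assumption forces all moments to be finite. For such tails $\nu$ is arbitrary, and our exponent approaches $2k/(2k+1)$.

The wider search range is essential for heavy tails. Suppose $K=O(n^{1/2})$ and the tail index is $\nu<4/3$. By (12), $b_K\to\infty$ in probability, however $K$ is selected. Theorem 1(d) then gives $H^2(\hat f_K,f_o)\to2$ in probability.

## 7 Extensions

*The simplified estimator.* Hold $\mu$ and $\sigma$ fixed and let $\epsilon\to0$. Lemma 4(a) with $v=\hat f_K$ gives $P_n\log(\eta^2+g^2/\hat f_K)\le3\eta+2\epsilon$ for every unit $g$ in the model. Use this in place of (10), with $g_n$ the normalized Hermite projection of $\sqrt{f_o}$. The bandwidth is $\sigma/\sqrt N$. The proof of Proposition 1 then shows that the simplified estimator is strongly consistent for every density whenever $K\to\infty$ and $K=o(n^2)$. By Table 1, no deterministic sequence has this property once location and scale are fitted.

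*A fixed floor.* If $\epsilon$ is held fixed, the consistency statements in Theorems 1(a) and 2 become $\limsup H^2\le6\epsilon$, by Proposition 1 and (1). The conclusions that $H^2$ approaches 2 are unchanged.

*Approximate maximizers.* Theorem 1 uses only (1). It therefore holds for any SNP fit whose average log likelihood is within $o(1)$ of the global maximum. It does not cover an arbitrary local maximum.

*Open cases.* We have not determined whether the proviso in Theorem 1(c) can be removed, whether AIC is consistent for every density with bounded support, or whether the logarithms in Theorem 4 are needed.

## 8 Conclusion

When location and scale are fitted, the truncation point of the SNP estimator acts through the bandwidth $b_K$, and the extreme observations determine how large $K$ must be. With a vanishing floor, the BIC estimate is strongly consistent under slightly more than a first moment and not otherwise. The statistic $b_K$ can be computed before any model is fitted, and Lemma 5 shows that no likelihood maximizer has a bandwidth of smaller order. Tying the candidate truncation points to the sample range gives consistency for every density. With a floor of at most $1/n$ and hold-out selection, it gives nearly minimax accuracy over the classes $\mathcal P(s,\nu,M)$.
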